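# Robust Neuronal Selectivity Requires Balance under Arbitrary Input Correlations and Obeys an Exact Law Down to Logarithmic Sparsity

Claude

*Autonomous unpublished manuscript*

## Abstract

A neuron with non-negative inputs, synapses of fixed sign and a positive threshold has to remain selective despite output noise. From a replica calculation for two populations of independent inputs, Rubin, Abbott and Sompolinsky concluded that unbalanced weights on $N$ afferents tolerate only noise of order $1/\sqrt N$. We strengthen this theorem in three ways, without replicas. First, we prove that robustness forces excitation and inhibition to cancel for arbitrary, arbitrarily correlated patterns with random labels. Second, for independent inputs from any finite number of cell types, we obtain the capacity and the maximal robustness with exact constants, for weights of unbalanced, balanced or intermediate size. This also gives the exact robustness available at a prescribed imbalance. Third, we show that the predicted $1/\sqrt{Ns}$ law for inputs with activity level $s$ persists until a pattern activates only $\log N$ excitatory afferents. This threshold is sharp. Below a second sharp threshold, at $\log N$ inhibitory afferents, the robustness of balanced solutions saturates.

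## Introduction

Cortical neurons receive strong excitation and strong inhibition that nearly cancel. Recurrent dynamics can produce such a state [1], and Rubin, Abbott and Sompolinsky [2] proposed a reason why it is useful. They studied a neuron that classifies random patterns and found that unbalanced solutions have output robustness of order $1/\sqrt N$. They also computed the load below which balanced, robust solutions exist, and predicted that sparse inputs increase the robustness of unbalanced ones.

Their analysis leaves three questions open. It is based on replica-symmetric saddle point equations, so its formulas are not proved for non-negative, and hence non-Gaussian, inputs. It assumes independent afferents and defines an unbalanced solution by its small norm, although weights of large norm need not cancel at all. Finally, it fixes the input distribution before letting $N\to\infty$, so it does not say how sparse the inputs may be.

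Here we answer these questions. We begin with a bound that holds for all input patterns. We then solve the model with independent inputs and locate the sparsity at which the solution ceases to hold.

## Results

The neuron receives $P$ patterns $x^\mu\in[0,\infty)^N$. Their labels $y^\mu=\pm1$ are independent of the patterns and of each other, with $\Pr(y^\mu=1)=p\in(0,1)$. Weights satisfy $w_i\ge0$ for excitatory afferents and $w_i\le0$ for inhibitory ones. The membrane potential is $V^\mu=w\cdot x^\mu$, with rest at $0$ and threshold at $1$. The output robustness is

$$\kappa_{\rm out}(w)=\min_\mu y^\mu(V^\mu-1),$$

and $w$ is a *solution* if $\kappa_{\rm out}(w)\ge0$. Let $\bar x_i$ and $\sigma_i$ be the mean and standard deviation of afferent $i$. The total synaptic drive and the imbalance index of [2] are

$$D(w)=\sum_i|w_i|\bar x_i,\qquad \mathrm{IB}(w)=\frac{\sum_iw_i\bar x_i}{D(w)}.$$

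All proofs are given in the Supplementary Information.

### Balance for arbitrary input patterns

In this subsection the patterns are any fixed vectors, and $\bar x_i,\sigma_i$ are computed over the $P$ patterns. Let $\mathrm{CV}$ satisfy $\sigma_i\le \mathrm{CV}\,\bar x_i$ for all $i$.

**Theorem 1.** *There are $c,C>0$, depending only on $p$, such that for every $\delta\in(0,1)$, with probability at least $1-\delta-Ce^{-cP}$, all solutions satisfy*

$$\kappa_{\rm out}\le C\sqrt{\frac{\log(2+N/P)}{P}}\sum_i\sigma_i|w_i|,\qquad 
\Big|\sum_iw_i\bar x_i-1\Big|\le C\sqrt{\frac{\log(2N/\delta)}{P}}\sum_i\sigma_i|w_i|. \tag{1}$$

*On this event, every solution satisfies*

$$|\mathrm{IB}|\le 2C\,\mathrm{CV}\sqrt{\frac{\log(2N/\delta)}{P}}\qquad\text{or}\qquad \kappa_{\rm out}\,|\mathrm{IB}|\le 2C\,\mathrm{CV}\sqrt{\frac{\log(2+N/P)}{P}}. \tag{2}$$

Suppose that $P$ is proportional to $N$, and that $\mathrm{CV}$ and the $\sigma_i$ are bounded. Then (1) gives $\kappa_{\rm out}=O(|w|)$, which contains the theorem of [2]. Eq. (2) adds that a solution with non-vanishing imbalance has robustness $O(1/\sqrt N)$ *whatever its norm*. The second bound in (2) has the optimal order, including the logarithm (section 4).

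### Capacity of balanced and unbalanced solutions

From now on the $x_i^\mu$ are independent, $\bar x_i$ and $\sigma_i$ refer to their distribution, and $P/N\to\alpha\in(0,\infty)$. The afferents belong to finitely many types $k$, with limiting fractions $f_k>0$. Each type is excitatory or inhibitory, and type 1 is excitatory. We consider two ensembles.

- **Dense inputs.** Each type has a fixed law on $[0,\infty)$ with finite, non-zero variance. Here we set $s=1$.
- **Sparse inputs.** Inputs of type $k$ take values in $\{0,1\}$ with mean $a_ks$, where $a_k>0$ is fixed and $s=s_N\to0$. The expected numbers of active excitatory and inhibitory afferents in a pattern are denoted by $K_{\rm exc}$ and $K_{\rm inh}$.

In both cases put

$$K=Ns,\qquad \lambda_k=\lim\frac{\sigma_k}{\sigma_1},\qquad \phi_k=\pm\lim\frac{\bar x_k}{\sigma_k\sqrt s},$$

with the plus sign for excitatory types and the minus sign for inhibitory ones.

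Let $g$ be a standard Gaussian variable. An *afferent profile* is a square-integrable function of $(k,g)$, with inner product $\langle F,F'\rangle=\sum_kf_k\,\mathbb E[F_kF_k']$. A *pattern profile* is a square-integrable function of a label $y$ and an independent $g$, with inner product $\alpha\,\mathbb E[FF']$. Both norms are written $\|\cdot\|$. Define

$$\frac1{\alpha_0}=\min_\Delta\mathbb E(g+y\Delta)_+^2,\qquad 
\alpha_{\rm b}=\alpha_0\inf_{B\in\mathbb R}\|(g-B\phi)_+\|^2,\qquad 
\alpha_{\rm c}=\alpha_0\min_{B\le0}\|(g-B\phi)_+\|^2. \tag{3}$$

For two types, $\alpha_{\rm b}$ and $\alpha_{\rm c}$ are the balanced capacity and the capacity predicted in [2]. Convexity and differentiation at $B=0$ show that $\alpha_{\rm b}$ attains its largest value, $\alpha_0/2$, exactly when $\sum_kf_k\phi_k=0$. This extends the optimal excitatory fraction of [2] to any number of cell types.

### Exact noise robustness

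Let $\kappa_{\rm out}^{\max}(\Gamma,\bar D)$ be the supremum of $\kappa_{\rm out}$ under the budgets $\sigma_1|w|\le\Gamma$ and $D(w)\le\bar D$. Either budget may be infinite.

For $t\ge0$ and $R,S\in(0,\infty]$, let $\kappa^\star(t,R,S)$ be the supremum of those $\kappa>0$ for which some $\Delta\in\mathbb R$ and some afferent profile $U\ge0$ satisfy

$$\langle\phi,U\rangle=t,\qquad \|U/\lambda\|<R,\qquad \langle|\phi|,U\rangle<S,\qquad 
\big\|(\kappa+y\Delta+\|U\|g)_+\big\|<\langle g,U\rangle. \tag{4}$$

If there is no such $\kappa$, set $\kappa^\star=0$. The profile $U$ represents the rescaled synaptic strengths. The first three conditions fix the net drive and bound the norm and the total drive.

**Theorem 2.** *Let the inputs be dense, or sparse with $K_{\rm exc}\ge(1+\varepsilon)\log N$ for a fixed $\varepsilon>0$.*

*(a) With probability tending to one, a solution with $\kappa_{\rm out}>0$ exists if $\alpha<\alpha_{\rm c}$, and no solution exists if $\alpha>\alpha_{\rm c}$.*

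*(b) Let $\ell=\ell_N>0$ be a scale such that*

$$\frac1{\ell\sqrt K}\to t<\infty,\qquad \frac{\Gamma_N}{\ell}\to R,\qquad \frac{\bar D_N}{\ell\sqrt K}\to S,\qquad \kappa^\star(t,R,S)>0.$$

*If $R=S=\infty$, assume $\alpha\ne\alpha_{\rm b}$. If the inputs are sparse and $t=0$, assume $K_{\rm inh}\ge(1+\varepsilon)\log N$. Then*

$$\kappa_{\rm out}^{\max}(\Gamma_N,\bar D_N)/\ell\ \longrightarrow\ \kappa^\star(t,R,S)\quad\text{in probability.}$$

*(c) For dense inputs and $\alpha_{\rm b}<\alpha<\alpha_{\rm c}$, the suprema of $D(w)$ and of $\sqrt N|w|$ over all solutions are bounded in probability.*

The main cases of (b) are listed below. Each constant in the last column is positive and finite.

| Load | Budget | Leading order of $\kappa_{\rm out}^{\max}$ |
|---|---|---|
| $\alpha<\alpha_{\rm c}$ | $\Gamma=R/\sqrt K$, with $R$ fixed and large enough | $\kappa^\star(1,R,\infty)/\sqrt K$ |
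| $\alpha_{\rm b}<\alpha<\alpha_{\rm c}$ | fixed $\Gamma$, or none | $\kappa^\star(1,\infty,\infty)/\sqrt K$ |
| $\alpha<\alpha_{\rm b}$ | $\Gamma\sqrt K\to\infty$ | $\kappa^\star(0,1,\infty)\,\Gamma$ |
| $\alpha<\alpha_{\rm b}$ | $\bar D\to\infty$ | $\kappa^\star(0,\infty,1)\,\bar D/\sqrt K$ |

The first row is the theorem of [2] with its exact constant. The same function describes solutions with a prescribed imbalance.

**Corollary.** *Let the inputs be dense, or sparse with $K/\log N\to\infty$. Let $\mathrm{IB}_0\in(0,1)$ satisfy $\kappa^\star(1,\infty,1/\mathrm{IB}_0)>0$, as it does for all small $\mathrm{IB}_0$ when $\alpha<\alpha_{\rm c}$. Then, in probability,*

$$\sqrt K\,\sup\{\kappa_{\rm out}(w):\ \mathrm{IB}(w)\ge \mathrm{IB}_0\}\ \longrightarrow\ \kappa^\star(1,\infty,1/\mathrm{IB}_0)<\infty.$$

### The limits of sparse coding

Neither logarithmic condition in Theorem 2 can be lowered by a constant factor.

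**Theorem 3.** *Let the inputs be sparse and fix $\varepsilon>0$.*

*(a) If $K_{\rm exc}\le(1-\varepsilon)\log N$, then at every load $\alpha>0$ the probability that a solution exists tends to zero.*

*(b) If $K_{\rm exc}\ge(1+\varepsilon)\log N$, $K_{\rm inh}\le(1-\varepsilon)\log N$ and $\alpha<\alpha_{\rm b}$, then for fixed $\Gamma\in(0,\infty)$, in probability,*

$$\kappa_{\rm out}^{\max}(\Gamma,\infty)\ \longrightarrow\ \min\{1,\ \Gamma\kappa^\star(0,1,\infty)\}.$$

The capacity therefore jumps from zero to its full value $\alpha_{\rm c}$ as $K_{\rm exc}$ crosses $\log N$. For a purely excitatory neuron, $\alpha_{\rm b}=0$. Within this ensemble, sparseness can raise its robustness from order $1/\sqrt N$ to order $1/\sqrt{\log N}$ at no cost in capacity, and no further.

## Discussion

The replica theory of the perceptron is due to Gardner [3]. It was extended to sign constraints by Amit et al. [4], and to non-negative inputs with a fixed threshold by Brunel et al. [5] and Chapeton et al. [6]. The two-population formulas for $\alpha_{\rm b}$ and $\alpha_{\rm c}$, the replica robustness curves and the $1/\sqrt{Ns}$ scaling are predictions of Rubin et al. [2]. Later statistical-mechanics work treated $\ell_1$ budgets [7], correlated signals in a linear neuron [8] and prescribed weight distributions [9].

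Gardner's formula for unconstrained weights was proved by Shcherbina and Tirozzi [10] and, by Gaussian comparison, by Stojnic [11]. The closest rigorous work to Theorem 2 is that of Montanari et al. [12], who proved universality of the maximal margin for random features and for centered sub-Gaussian inputs. That result does not cover sign constraints, a threshold that competes with a large mean drive, or vanishing activity levels. Baldi and Vershynin [13] gave sufficient conditions for Hebbian storage of sparse patterns. To our knowledge, neither the exact robustness law nor its logarithmic thresholds had been proved.

Several ideas in our proofs come from elsewhere. The first bound in (1) is a shattering estimate of the kind studied by Mendelson and Schechtman [14], obtained here by Gluskin's Gaussian argument [15]. The approximate solutions are built with the Lindeberg method, as used by Oymak and Tropp [16] and Han and Shen [17]. Correcting an almost feasible point of a random linear program is the strategy of Bakhshi et al. [18] and of Abdalla et al. [19], the latter under a restricted isometry assumption. Our correction must also preserve the signs and the net drive, and must work at logarithmic sparsity. It combines an inequality of Kashin type [20] with the expander counting of Berinde et al. [21].

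We do not treat the critical windows around $\alpha_{\rm b}$, $\alpha_{\rm c}$ and $\log N$, or the spiking and recurrent networks simulated in [2]. The exact constants require independent inputs. The need for balance, by Theorem 1, does not.

## Methods

### Conventions

For vectors, $|\cdot|$ is the Euclidean norm and inequalities hold coordinatewise. "W.h.p." means with probability tending to one, and $o_P$ denotes smallness in probability. Constants $c,C>0$ do not depend on $N$ and may change from line to line.

### Results used without proof

We use the Hoeffding, Chernoff and Khintchine inequalities, the minimax and Hahn–Banach theorems, Lagrange duality for strictly feasible convex programs, and the following results.

**(M1) Sauer's lemma [22].** A family of labelings of $P$ points that shatters no set of size $d$ has at most $\sum_{j<d}\binom Pj$ members.

**(M2) Šidák's inequality [23].** For a centered Gaussian vector, $\Pr(|Z_i|\le b_i\text{ for all }i)\ge\prod_i\Pr(|Z_i|\le b_i)$.

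**(M3) Convex Gaussian min-max theorem [24].** Let $u$ and $z$ range over compact convex sets, and let $\psi$ be continuous and concave. Let the matrix $G$ and the vectors $\mathbf g,\mathbf h$ have independent standard Gaussian entries. Then for every real $x$,

$$\Pr\Big(\min_u\max_z[z\cdot Gu+\psi(z)]>x\Big)\le2\Pr\Big(\min_u\max_z[-|u|\,\mathbf g\cdot z-|z|\,\mathbf h\cdot u+\psi(z)]\ge x\Big).$$

**(M4) Symmetrization and contraction [25].** For independent integrable vectors $Y_j$, independent uniform signs $\varsigma_j$ and a bounded set $Z$,

$$\mathbb E\sup_{z\in Z}\Big|\sum_j\big(|z\cdot Y_j|-\mathbb E|z\cdot Y_j|\big)\Big|\le4\,\mathbb E\sup_{z\in Z}\Big|z\cdot\sum_j\varsigma_jY_j\Big|.$$

**(M5) Sparse random graphs [26, Theorem 5.2].** Let a graph on $n$ vertices have independent edges of probability at most $d/n$, with $d\ge c\log n$. W.h.p. its centered adjacency matrix has operator norm at most $C\sqrt d$.

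## References

1. C. van Vreeswijk, H. Sompolinsky, *Science* 274, 1724 (1996).
2. R. Rubin, L. F. Abbott, H. Sompolinsky, Balanced excitation and inhibition are required for high-capacity, noise-robust neuronal selectivity, arXiv:1705.01502.
3. E. Gardner, *J. Phys. A* 21, 257 (1988).
4. D. J. Amit, C. Campbell, K. Y. M. Wong, *J. Phys. A* 22, 4687 (1989).
5. N. Brunel, V. Hakim, P. Isope, J.-P. Nadal, B. Barbour, *Neuron* 43, 745 (2004).
6. J. Chapeton, T. Fares, D. LaSota, A. Stepanyants, *PNAS* 109, E3614 (2012).
7. D. Zhang, C. Zhang, A. Stepanyants, *J. Neurosci.* 39, 6888 (2019).
8. A. Ingrosso, Optimal learning with excitatory and inhibitory synapses, arXiv:2005.12330.
9. W. Zhong, B. Sorscher, D. D. Lee, H. Sompolinsky, A theory of learning with constrained weight-distribution, arXiv:2206.08933.
10. M. Shcherbina, B. Tirozzi, *Commun. Math. Phys.* 234, 383 (2003).
11. M. Stojnic, Another look at the Gardner problem, preprint (2013).
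12. A. Montanari, F. Ruan, B. Saeed, Y. Sohn, Universality of max-margin classifiers, arXiv:2310.00176.
13. P. Baldi, R. Vershynin, A theory of capacity and sparse neural encoding, arXiv:2102.10148.
14. S. Mendelson, G. Schechtman, *Ann. Probab.* 32, 1746 (2004).
15. E. D. Gluskin, *Math. USSR Sb.* 64, 85 (1989).
16. S. Oymak, J. A. Tropp, *Inf. Inference* 7, 337 (2018).
17. Q. Han, Y. Shen, Universality of regularized regression estimators in high dimensions, arXiv:2206.07936.
18. M. Bakhshi, J. Ostrowski, K. Tikhomirov, On the optimal objective value of random linear programs, preprint (2024).
19. P. Abdalla, R. Vershynin, G. Zou, Feasibility correction in linear programs, arXiv:2609.36192.
20. B. S. Kashin, *Izv. Akad. Nauk SSSR Ser. Mat.* 41, 334 (1977).
21. R. Berinde, A. Gilbert, P. Indyk, H. Karloff, M. Strauss, *Proc. 46th Allerton Conference* (2008).
22. N. Sauer, *J. Combin. Theory A* 13, 145 (1972).
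23. Z. Šidák, *J. Amer. Statist. Assoc.* 62, 626 (1967).
24. C. Thrampoulidis, S. Oymak, B. Hassibi, *Proc. COLT* (2015), building on Y. Gordon, *Israel J. Math.* 50, 265 (1985).
25. M. Ledoux, M. Talagrand, *Probability in Banach Spaces* (Springer, 1991).
26. J. Lei, A. Rinaldo, *Ann. Statist.* 43, 215 (2015).

# Supplementary Information

## 1. Arbitrary input patterns

**Proof of Theorem 1.** Let $n=\lceil\varepsilon P\rceil$, where $\varepsilon=\varepsilon(p)>0$ is so small that

$$\max(p,1-p)^P\sum_{j<2n}\binom Pj\le Ce^{-cP}.$$

Put $T^2=2\log(4+4N/n)$ and $\Sigma(w)=\sum_i\sigma_i|w_i|$. Let $\mathcal Y$ be the family of labelings that have a solution with $\kappa_{\rm out}>4T\sqrt{2P}\,\Sigma(w)/n$. By (M1), the first bound in (1) follows if $\mathcal Y$ shatters no set of $2n$ patterns.

Suppose that it shatters such a set. Let $z=(\mathbf h,-\mathbf h)$ on that set and $z=0$ elsewhere, with $\mathbf h$ standard Gaussian in $\mathbb R^n$. The variable $Z_i=\sum_\mu z_\mu(x_i^\mu-\bar x_i)$ has variance at most $2P\sigma_i^2$. By (M2),

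$$\Pr\big(|Z_i|\le T\sqrt{2P}\sigma_i\text{ for all }i\big)\ge(1-2e^{-T^2/2})^N\ge e^{-n}.$$

The volume of an $\ell_1$ ball gives

$$\Pr(\|\mathbf h\|_1\le n/8)\le(2\pi)^{-n/2}(n/4)^n/n!<e^{-n}.$$

Hence some $z$ obeys all the bounds on $Z_i$ and has $\|z\|_1>n/4$. Choose a labeling in $\mathcal Y$ that agrees with the signs of $z$, and a solution that witnesses its membership. Since $\sum_\mu z_\mu=0$,

$$\kappa_{\rm out}\,n/4\le\sum_\mu z_\mu(V^\mu-1)=\sum_iw_iZ_i\le T\sqrt{2P}\,\Sigma(w),$$

a contradiction.

For the second bound, Hoeffding's inequality shows that, with probability at least $1-\delta$, the sum of $x_i^\mu-\bar x_i$ over the plus patterns has modulus at most $\sigma_i\sqrt{P\log(2N/\delta)/2}$ for every $i$. The sum over the minus patterns is its negative. Both classes have at least $cP$ members, except with probability $Ce^{-cP}$. The average of $V^\mu$ over either class is therefore within $C\Sigma(w)\sqrt{\log(2N/\delta)/P}$ of $w\cdot\bar x$. For a solution, one average is at least $1$ and the other is at most $1$. This proves (1).

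Finally, $\Sigma\le\mathrm{CV}\,D$. If the first alternative in (2) fails, the second bound in (1) gives $|\mathrm{IB}|D\le1+|\mathrm{IB}|D/2$, so $|\mathrm{IB}|D\le2$. The first bound in (1) then gives the second alternative. ∎

## 2. From profiles to exact solutions

### 2.1 Rescaled variables

We condition on the labels, assuming only that the fraction of plus labels tends to $p$. Let $\hat\phi_i=\pm\bar x_i/(\sigma_i\sqrt s)$ be the finite-$N$ version of $\phi$, and set

$$u_i=\frac{\sqrt N\sigma_i|w_i|}{\ell},\qquad M_{\mu i}=\frac{y^\mu\,\mathrm{sign}(\hat\phi_i)\,x_i^\mu}{\sigma_i\sqrt N}.$$

Then

$$\frac{y^\mu(V^\mu-1)}\ell=(Mu)_\mu-\frac{y^\mu}\ell,\qquad \frac D{\ell\sqrt K}=\frac1N\sum_i|\hat\phi_i|u_i,\qquad \frac{\sigma_1|w|}\ell=(1+o(1))\frac{|u/\lambda|}{\sqrt N}. \tag{S.1}$$

We will use $M$ to construct weights, and $-M^{\rm T}$ to certify that no better weights exist. Let $X$ be either matrix, of size $m\times n$. Its rows $a$ and columns $b$ have types, which are afferent types or labels. Moreover,

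$$\mathbb EX=\frac{\sqrt K}N\,rq^{\rm T},\qquad (r,q)=(y,\hat\phi)\ \text{ or }\ (-\hat\phi,y).$$

The matrix $A=X-\mathbb EX$ has independent entries of variance $1/N$. When $q$ is used as a profile, its limit is meant. Throughout section 2 we assume $K\ge c\log N$.

**Proposition.** *Let $U\ge0$ be a column profile, $Q\ge0$ a row profile, $v$ a function of the row type, and $\rho\ge\|U\|$. Suppose that*

$$\|(\rho g+v-Q)_+\|<\langle g,U\rangle. \tag{S.2}$$

*Let $t_N\to t=\langle q,U\rangle$ and $\delta>0$. For sparse inputs, fix any sufficiently small $\delta_0>0$, and call row $a$ starved if $tr_a\ge0$ and the row has fewer than $\delta_0K$ positive entries. For dense inputs no row is called starved. W.h.p. there are vectors $u\ge0$ and $\xi\ge0$ with the following properties.*

*(i) $q\cdot u=Nt_N$. On each type, the average of $u_b$ is within $\delta$ of the mean of $U$, and the average of $u_b^2$ exceeds the mean of $U^2$ by at most $\delta$.*

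*(ii) On each type, the average of $\xi_a^2$ is at most the mean of $Q^2$.*

*(iii) On starved rows $(Xu)_a=0$. On all other rows*

$$(Xu)_a\ge\theta_a:=\sqrt K\,t_Nr_a+v_a-\xi_a.$$

*For dense inputs, the entries of $u$ are also bounded below by a positive constant.*

We first satisfy these inequalities up to a small Euclidean error, and then remove the error.

### 2.2 Approximate solutions

**Lemma 1.** *There are constants $0<\eta<L$ such that w.h.p. some $u^0\in[\eta,L]^n$ satisfies (i) with $\delta/2$, some $\xi\in[0,L]^m$ satisfies (ii), and*

$$Xu^0\ge\theta+\eta-e,\qquad |e|=o_P(\sqrt N). \tag{S.3}$$

**Proof.** *Reductions.* We may take $\rho=\|U\|$. Indeed, write $\rho g=\|U\|g_1+(\rho^2-\|U\|^2)^{1/2}g_2$ with independent Gaussians, and replace $Q$ by its conditional expectation given $g_1$ and the type. By Jensen's inequality, neither the left side of (S.2) nor the second moments of $Q$ increase.

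Since (S.2) is strict, it survives three further changes when $\eta$ is small and $L$ is large. Replace $v$ by $v+\eta$. Replace $Q$ by $Q'=(1-\eta)\min(Q,L/2)$. Replace $U$ by a nearby profile $U'$ with values in $[2\eta,L/2]$, and take $\rho=\|U'\|$. We keep $\langle q,U'\rangle=t$ by slightly rescaling on one type where $U\ne0$.

Let $\mathcal U$ consist of the $u\in[\eta,L]^n$ that satisfy (i) with $\delta/2$. Let $\mathcal V$ consist of the $d\in[-L,L]^m$ such that $d\ge v+\eta-\xi$ for some $\xi\in[0,L]^m$ satisfying (ii). These sets are deterministic, compact and convex. Because $\mathbb EX\,u=\sqrt Kt_Nr$ on $\mathcal U$, it suffices to prove

$$\Phi(A):=\min_{u\in\mathcal U,\,d\in\mathcal V}|Au-d|=o_P(\sqrt N).$$

*Gaussian matrices.* Apply (M3) on $\mathcal U\times\{|z|\le1\}$, with $\psi(z)=-\sqrt N\max_{d\in\mathcal V}z\cdot d$. The first min-max equals $\sqrt N\,\Phi(G/\sqrt N)$. In the second, choose

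$$u_b=U'(\mathbf h_b),\qquad d_a=\min\{L,\ \max(-\rho\mathbf g_a,\ v_a+\eta-Q'(\mathbf g_a))\}.$$

Rescale $u$ on one type by a factor $1+o_P(1)$ so that $q\cdot u=Nt_N$. By the law of large numbers and the strict inequality, w.h.p. $u\in\mathcal U$, $d\in\mathcal V$ and

$$\big|\,|u|\mathbf g+\sqrt Nd\,\big|<\mathbf h\cdot u,$$

provided $L$ is large. The second min-max is then at most $0$. Hence $\Phi(G/\sqrt N)\le1$ w.h.p.

*Truncation.* Suppose $A'$ has independent centered entries of variance at most $\gamma^2/N$. Applying (M4) to its columns and the unit ball gives

$$\mathbb E\|A'\|_{\infty\to2}=\mathbb E\sup_{|z|\le1}\|A'^{\rm T}z\|_1\le C\gamma\sqrt N. \tag{S.4}$$

For dense inputs, and for $G$, truncate the standardized entries at $N^{1/4}$, recenter them and restore their variance. The change has $\gamma=o(1)$, so it alters $\Phi$ by $o_P(\sqrt N)$. For sparse inputs we already have $|A_{ab}|\le C/\sqrt K$. It therefore remains to compare two matrices with matching first two moments and with entries bounded by some $\varepsilon_N\to0$.

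*Replacement.* Take a net of $\mathcal U\times\mathcal V$ of mesh $\varepsilon$ in the maximum norm, with at most $e^{C_\varepsilon N}$ points. For fixed $\beta>0$ put

$$F(A)=-\frac1\beta\log\sum_{(u,d)\in\text{net}}e^{-\beta|Au-d|^2}.$$

Then

$$\Phi(A)^2-C_\varepsilon N/\beta\le F(A)\le\big(\Phi(A)+\varepsilon\|A\|_{\infty\to2}+\varepsilon\sqrt m\big)^2. \tag{S.5}$$

Let $\Xi$ be bounded with three bounded derivatives. Write $E_a=(Au-d)_a$, and let $[\,\cdot\,]$ denote the Gibbs average on the net. Since $u$ is bounded, differentiation and Hölder's inequality give

$$\big|\partial_{A_{ab}}^3\Xi(F/N)\big|\le C\big(1+[\,|E_a|^3]\big)/N.$$

The factor $e^{-\beta E_a^2}$ decreases with $|E_a|$. By Chebyshev's association inequality, deleting it from the Gibbs weight can only increase $[\,|E_a|^3]$. The resulting measure is independent of row $a$. For fixed $(u,d)$ and any value $|A_{ab}|\le1$,

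$$|E_a|\le2L+\Big|\sum_{b'\ne b}A_{ab'}u_{b'}\Big|,$$

and the right side has a bounded fourth moment. Thus the supremum of the third derivative over $|A_{ab}|\le1$ has expectation at most $C/N$.

By Taylor's formula, replacing one entry changes $\mathbb E\,\Xi(F/N)$ by at most $C\varepsilon_N/N^2$. Replacing all entries changes it by $o(1)$. In (S.5), let $N\to\infty$, then $\beta\to\infty$, then $\varepsilon\to0$, using (S.4). This transfers $\Phi=o_P(\sqrt N)$ from the Gaussian matrix to $A$. ∎

### 2.3 Corrections that preserve the net drive

Group the columns of the first type into disjoint pairs, and let $Y_j$ be the difference of the columns of $X$ in pair $j$. For $z\in[0,\infty)^m$ define

$$\Psi(z)=\sum_j|z\cdot Y_j|,\qquad \Omega(z)=\sum_a\min(z_a^2,\sqrt s\,z_a).$$

Putting opposite signs on the two members of each pair gives a vector $u^1$, depending on $z$, with

$$u^1\in\{0,\pm1\}^n,\qquad q\cdot u^1=0,\qquad z\cdot Xu^1=\Psi(z). \tag{S.6}$$

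For dense inputs, $\Omega(z)=1$ is equivalent to $|z|=1$.

**Lemma 2.** *For every $\varepsilon>0$ there is $c_\varepsilon>0$ with the following property. For every fixed $T\ge1$ and all large $N$, with probability at least $1-\varepsilon$,*

$$\|z\|_1+\Psi(z)\ge c_\varepsilon\sqrt N\quad\text{for all }z\ge0\text{ with }\tfrac14\le\Omega(z)\le1\text{ and }\|z\|_\infty\le T\sqrt s.$$

**Proof.** We first bound $\mathbb E\Psi(z)$ from below. The entries of $Y_j$ are independent and symmetric, and $\Pr(|Y_{ja}|\ge c/\sqrt K)\ge cs$ for some $c\le1$. Let $\zeta=z/\sqrt s$, and let $I_a$ be independent Bernoulli variables of mean $cs$. Khintchine's inequality gives

$$\mathbb E|z\cdot Y_j|\ge\frac{c'}{\sqrt N}\,\mathbb E\Big(\sum_aI_a\zeta_a^2\Big)^{1/2}.$$

Put $W=\sum_aI_a\min(\zeta_a,1)^2$. By Cauchy–Schwarz, the last square root is at least $\sum_aI_a\min(\zeta_a^2,\zeta_a)/\sqrt W$, where $0/0=0$. Also $\mathbb E[W\mid I_a=1]\le2$. By Jensen's inequality, the expectation of the square root is at least $c\,\Omega(z)/\sqrt2$. Summing over pairs gives $\mathbb E\Psi(z)\ge c_1\sqrt N$, with $c_1$ independent of $T$.

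Now let $Z$ be the set of admissible $z$ with $\|z\|_1\le c_\varepsilon\sqrt N$, and put $\bar Y=\sum_j\varsigma_jY_j$. The variables $\bar Y_a^2$ are uniformly integrable. For dense inputs this follows from the central limit theorem and convergence of second moments. For sparse inputs the fourth moments of $\bar Y_a$ are bounded.

Split $z\cdot\bar Y$ into three parts, using a fixed level $H$.

- Coordinates with $|\bar Y_a|\le H$ contribute at most $Hc_\varepsilon\sqrt N$.
- On the remaining coordinates with $z_a\le\sqrt s$, the vector $z$ has norm at most $1$. The expected supremum of their contribution is at most $\gamma_H\sqrt N$, where $\gamma_H\to0$ as $H\to\infty$.
- Coordinates with $z_a>\sqrt s$ occur only for sparse inputs. Their sum is at most $s^{-1/2}$, so their $\ell_{4/3}$ norm is at most $(T/s)^{1/4}$. By Hölder's inequality, the expected supremum of their contribution is at most $C\sqrt N(T/K)^{1/4}=o(\sqrt N)$.

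By (M4),

$$\mathbb E\sup_Z|\Psi-\mathbb E\Psi|\le4(Hc_\varepsilon+\gamma_H+o(1))\sqrt N.$$

Choose $H$ large, and then $c_\varepsilon\le c_1/2$ small, so that this is at most $\varepsilon c_1\sqrt N/2$ for large $N$. Markov's inequality completes the proof. ∎

### 2.4 The structure of sparse inputs

For a set $H$ of rows, let $J(H)$ be the set of columns with a non-zero entry in $H$. Let $J_0$ be this set for the starved rows.

**Lemma 3.** *For sparse inputs, each of the following holds w.h.p.*

*(a) For constants $c_0,C_0>0$, every row has at most $C_0K$ non-zero entries, their moduli lie in $[c_0/\sqrt K,C_0/\sqrt K]$, and $\|A\|_{\rm op}\le C_0$.*

*(b) Given $\varepsilon_1>0$, there is a constant $\varepsilon_2>0$ such that every set $H$ of at most $\varepsilon_2/s$ rows contains at most $|J(H)|+\varepsilon_1K|H|$ non-zero entries.*

*(c) $|J_0|=o_P(N)$, and every non-starved row has at most $\delta_0K/2$ non-zero entries in $J_0$.*

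**Proof.** Part (a) follows from Chernoff's bound and from (M5), applied to the bipartite graph of non-zero entries.

For (b), fix $H$ of size $h$, and let $B_b$ count the non-zero entries of column $b$ in $H$. Then $\Pr(B_b\ge j)\le(Chs)^j/j!$. If $e^\tau Chs\le1$, it follows that

$$\mathbb Ee^{\tau(B_b-1)_+}\le1+Chs.$$

The columns are independent, so

$$\Pr\Big(\sum_b(B_b-1)_+>\varepsilon_1Kh\Big)\le e^{-(\tau\varepsilon_1-C')Kh}\le N^{-2h}$$

for a large fixed $\tau$. Take $\varepsilon_2=e^{-\tau}/C$, and sum over the at most $m^h$ sets of each size.

For (c), consider a row with $tr_a\ge0$. Since $t=\langle q,U\rangle$, $U\ge0$ and $U\ne0$, some column type has $r_aq_b>0$. The non-zero entries of the row are positive on this type. Even after any fixed $C_0K=o(N)$ columns are discarded, the row has fewer than $\delta_0K$ positive entries with probability at most $e^{-cK}$, if $\delta_0$ is small. Since $Ke^{-cK}\to0$, Markov's inequality and (a) give $|J_0|=o_P(N)$.

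Next fix a row $a$ and condition on its support $J$, with $|J|\le C_0K$. For another row $a'$, let $I_{a'}$ indicate that $tr_{a'}\ge0$ and that $a'$ has fewer than $\delta_0K$ positive entries outside $J$. Let $B_{a'}$ count its non-zero entries inside $J$. All these variables are independent. If $a$ is not starved, then $|J\cap J_0|\le\sum_{a'}I_{a'}B_{a'}$. For every fixed $\tau>0$,

$$\log\mathbb E\,e^{\tau\sum I_{a'}B_{a'}}\le me^{-cK}\big(e^{Ce^\tau Ks}-1\big)=O\big(K^2e^{-cK+o(K)}\big)\to0.$$

The sum therefore exceeds $\delta_0K/2$ with probability at most $2e^{-\tau\delta_0K/2}$. For large $\tau$ this is at most $N^{-2}$, and a union bound over $a$ finishes the proof. ∎

### 2.5 Exact solutions

**Proof of the Proposition.** Take $u^0$ and $\xi$ from Lemma 1. Choose $\delta'>0$ so small that $|u-u^0|\le\delta'\sqrt n$ and $q\cdot u=Nt_N$ together imply (i). Put $\eta_1=\min(\eta,\delta')/2$.

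In each ensemble we define a compact convex set $\mathcal W$ of non-negative vectors that satisfy (i). By the minimax theorem, it suffices to find, for each non-zero $z\ge0$ supported on the non-starved rows, a vector $u\in\mathcal W$ with

$$z\cdot(Xu-\theta)\ge0. \tag{S.7}$$

Scale $z$ so that $\Omega(z)=1$. We work on the event of Lemma 2, whose failure probability $\varepsilon$ is arbitrary.

*Dense inputs.* Let $\mathcal W=\{u:\|u-u^0\|_\infty\le\eta_1,\ q\cdot u=Nt_N\}$, and take $u=u^0+\eta_1u^1$. By (S.3), (S.6) and Lemma 2,

$$z\cdot(Xu-\theta)\ge\eta\|z\|_1+\eta_1\Psi(z)-|e|\ge\eta_1c_\varepsilon\sqrt N-|e|,$$

which is positive w.h.p. All vectors in $\mathcal W$ have entries at least $\eta/2$.

*Sparse inputs.* There are constants $C_1>0$ and $c_2\in(0,1]$ such that, for large $N$, $|\theta_a|\le C_1\sqrt K$ on all rows and $\theta_a\le-c_2\sqrt K$ whenever $tr_a<0$. Choose $L'\ge L+2\eta$ with $L'c_0\delta_0/2\ge C_1+1$. Use Lemma 3(b) with $\varepsilon_1=c_2/(4C_0L')$, and set

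$$\mathcal W=\{u\in[0,L']^n:\ q\cdot u=Nt_N,\ |u-u^0|\le\delta'\sqrt n,\ u=0\text{ on }J_0\}.$$

Every $u\in\mathcal W$ gives zero on the starved rows.

Fix a large integer $h$, and let $T_j=h^{2j}$. The constants $C$ below do not depend on $h$. For some $j\in\{1,\dots,h\}$, the entries of $z$ in $(T_j\sqrt s,T_{j+1}\sqrt s]$ contribute at most $1/h$ to $\Omega(z)$. Split $z=z^{\rm lo}+z^{\rm mid}+z^{\rm hi}$ into the entries below, inside and above this band. Let $H$ be the support of $z^{\rm hi}$. Then

$$|z^{\rm lo}|^2\le T_j,\qquad \|z^{\rm mid}\|_1\le\frac1{h\sqrt s},\qquad |H|\le\frac1{sT_{j+1}},\qquad |J(H)|\le\frac{C_0N}{T_{j+1}}.$$

Order the rows of $H$ by decreasing $z_a$. Each column of $J(H)$ is *owned* by the first row in which it is non-zero. Start from $u^0+\eta_1u^1$, with $u^1$ chosen for $z^{\rm lo}$ in (S.6), and make three changes.

1. Set the coordinates in $J_0$ to zero.
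2. On $J(H)\setminus J_0$, set a coordinate to $L'$ if its owner's entry is positive, and to zero otherwise.
3. Add a common constant to the remaining coordinates of the first type, so as to restore $q\cdot u=Nt_N$.

The constant in step 3 has modulus at most $C/T_{j+1}$. The resulting vector is $u=u^0+\eta_1u^1+u^2$, where $q\cdot u^2=0$ and $|u^2|^2\le CN/T_{j+1}$. For large $h$, we have $u\in\mathcal W$ and $|H|\le\varepsilon_2/s$. We now estimate the three parts of (S.7).

For the low part, $Xu^2=Au^2$, so

$$
\begin{aligned}
z^{\rm lo}\cdot(Xu-\theta)&\ge\eta\|z^{\rm lo}\|_1+\eta_1\Psi(z^{\rm lo})-\sqrt{T_j}\,\big(|e|+C_0|u^2|\big)\\
&\ge\eta_1\big(\|z^{\rm lo}\|_1+\Psi(z^{\rm lo})\big)-C\sqrt N/h.
\end{aligned}
$$

For the middle part, Lemma 3(a) gives $|(Xu-\theta)_a|\le C\sqrt K$. Hence

$$z^{\rm mid}\cdot(Xu-\theta)\ge-C\sqrt N/h.$$

For $a\in H$, let $\pi_a$ count the positive entries of row $a$ outside $J_0$. Let $n_a$ count its non-zero entries in columns owned by earlier rows. The construction gives

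$$(Xu)_a\ge L'(c_0\pi_a-2C_0n_a)/\sqrt K.$$

If $tr_a\ge0$, then $\pi_a\ge\delta_0K/2$ by Lemma 3(c). Otherwise $\theta_a\le-c_2\sqrt K$. In both cases,

$$(Xu-\theta)_a\ge c_2\sqrt K-2C_0L'n_a/\sqrt K.$$

By Lemma 3(b), the sum of $n_a$ over the first $i$ rows of $H$ is at most $\varepsilon_1Ki$. Summation by parts gives $\sum_{a\in H}z_an_a\le\varepsilon_1K\|z^{\rm hi}\|_1$. Therefore

$$z^{\rm hi}\cdot(Xu-\theta)\ge\tfrac12c_2\sqrt K\,\|z^{\rm hi}\|_1=\tfrac12c_2\sqrt N\,\Omega(z^{\rm hi}).$$

At least one of $\Omega(z^{\rm hi})$ and $\Omega(z^{\rm lo})$ is at least $1/4$. In the second case apply Lemma 2 with $T=T_h$. Adding the three estimates gives

$$z\cdot(Xu-\theta)\ge\big(\min\{c_2/8,\ \eta_1c_\varepsilon\}-C/h\big)\sqrt N.$$

Since $c_\varepsilon$ does not depend on $T$, this is positive for large $h$. ∎

## 3. Capacity and maximal robustness

This section proves Theorem 2.

### 3.1 The limiting problem

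Let $\Delta_0$ attain the first minimum in (3), and let $\Lambda_0$ be the pattern profile $(g+y\Delta_0)_+$ normalized to have norm $1$. Stationarity gives

$$\langle y,\Lambda_0\rangle=0,\qquad\langle g,\Lambda_0\rangle=\sqrt{\alpha/\alpha_0}.$$

For a given $U$, the last inequality in (4) holds for some $\Delta$ and some $\kappa>0$ exactly when

$$\langle g,U\rangle>\|U\|\sqrt{\alpha/\alpha_0}.$$

Take $U=(g-B\phi)_+$, where $B$ is a minimizer in (3). For $\alpha_{\rm b}$ a minimizer exists when there is an inhibitory type, and otherwise $\alpha_{\rm b}=0$. The optimality conditions give $\langle g,U\rangle=\|U\|^2$. They also give $\langle\phi,U\rangle=0$ in the problem for $\alpha_{\rm b}$, and $\langle\phi,U\rangle\ge0$ in the problem for $\alpha_{\rm c}$. In the latter case, adding a small constant on type 1 makes $\langle\phi,U\rangle$ positive. After rescaling we obtain two facts.

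- If $\alpha<\alpha_{\rm b}$, then $\kappa^\star(0,R,S)>0$ for all $R,S$.
- If $\alpha<\alpha_{\rm c}$, then $\kappa^\star(1,R,S)>0$ for all sufficiently large $R,S$.

Conversely, pairing (4) with $\Lambda_0$ gives, for every $B$ and every $\nu\ge0$,

$$\kappa\langle1,\Lambda_0\rangle+\|U\|\sqrt{\alpha/\alpha_0}\le Bt+\nu S+\|U\|\,\big\|(g-B\phi-\nu|\phi|)_+\big\|.$$

Here and below $0\cdot\infty=0$. It follows that $\kappa^\star$ is finite if $R<\infty$, if $S<\infty$ (take $\nu$ large), or if $\alpha>\alpha_{\rm b}$.

The function $\|(\kappa+y\Delta+\rho g)_+\|$ is convex and positively homogeneous in $(\kappa,\Delta,\rho)$, and it increases with $\rho\ge0$. Thus the last inequality in (4) defines a convex cone, and $\kappa^\star$ is concave where it is positive. If $\alpha<\alpha_{\rm b}$, adding large multiples of a feasible triple $(\kappa,\Delta,U)$ with $t=0$ shows that $\kappa^\star(t,\infty,\infty)=\infty$.

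### 3.2 Existence of robust solutions

Let $(\kappa,\Delta,U)$ satisfy (4). Apply the Proposition to $X=M$ with

$$\rho=\|U\|,\qquad v=\kappa+y\Delta,\qquad Q=0,\qquad t_N=(1/\ell-\Delta)/\sqrt K.$$

Then $\xi=0$ and $\theta_\mu=y^\mu/\ell+\kappa$. By (S.1), the resulting weights meet both budgets if $\delta$ is small, and $y^\mu(V^\mu-1)\ge\ell\kappa$ on every non-starved pattern.

For sparse inputs and $\gamma\in(0,1)$, a pattern has fewer than $\gamma K_{\rm exc}$ active excitatory afferents with probability at most

$$\exp\big[-K_{\rm exc}(1-\gamma+\gamma\log\gamma)\big].$$

For small $\gamma$ this is $o(1/N)$. Thus, for small $\delta_0$, w.h.p. no plus pattern is starved. A minus pattern can be starved only if $t=0$, and then the same bound applies with $K_{\rm inh}$. This proves the lower bound in (b). Taking $\ell=K^{-1/2}$ proves existence in (a).

### 3.3 Certificates of optimality

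Let $\Lambda\ge0$ be a pattern profile with $\langle y,\Lambda\rangle=0$ and $\|\Lambda\|\le\tau$. Suppose that a number $B$, a function $\gamma\ge0$ of the afferent type, and an afferent profile $Q\ge0$ satisfy

$$\|(\tau g-B\phi-\gamma-Q)_+\|<\langle g,\Lambda\rangle. \tag{S.8}$$

Apply the Proposition to $X=-M^{\rm T}$ with $U=\Lambda$, $\rho=\tau$, $t_N=-B/\sqrt K$ and $v=-B\phi-\gamma+2\delta_1$, where $\delta_1>0$ is small. It gives a vector $z\ge0$ with $y\cdot z=-BN/\sqrt K$, and with $N^{-1}\sum_\mu z_\mu$ as close as we wish to $\langle1,\Lambda\rangle$. On non-starved afferents,

$$(M^{\rm T}z)_i\le\gamma_i+\xi_i-\delta_1. \tag{S.9}$$

On starved afferents, $(M^{\rm T}z)_i=0\le\gamma_i+\xi_i$. By (S.1), every sign-constrained $w$ therefore satisfies

$$\sum_\mu z_\mu\frac{y^\mu(V^\mu-1)}{\ell}\le u\cdot(\gamma+\xi)+\frac{BN}{\ell\sqrt K}. \tag{S.10}$$

This construction needs only $K\ge c\log N$.

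**No solutions above capacity.** If $\alpha>\alpha_{\rm c}$, then (S.8) holds with $\Lambda=\Lambda_0$, $\tau=1$, $\gamma=Q=0$ and some $B<0$. The right side of (S.10) is negative, so no solution exists. This completes (a).

**The upper bound on robustness.** We may assume $0<\kappa^\star<\infty$. Introduce a variable $\rho\ge\|U\|$ into the last inequality of (4), and replace the strict inequalities by weak ones. The result is a strictly feasible convex program with value $\kappa^\star$. Moreover, $t$ is interior to the range of $\langle\phi,U\rangle$ over $U\ge0$. For $t=0$ this holds because a feasible $U\ne0$ requires both signs of $\phi$.

Lagrange multipliers therefore exist. There are $B\in\mathbb R$ and $\tau,\omega,\nu,\chi\ge0$, with $\nu=0$ if $S=\infty$ and $\chi=0$ if $R=\infty$, such that

$$
\begin{aligned}
\kappa&-\tau\big(\|(\kappa+y\Delta+\rho g)_+\|-\langle g,U\rangle\big)-\omega(\|U\|-\rho)\\
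&-B(\langle\phi,U\rangle-t)-\nu(\langle|\phi|,U\rangle-S)-\chi(\|U/\lambda\|-R)\le\kappa^\star
\end{aligned}
$$

for all $U\ge0$ and all real $\kappa,\Delta,\rho$. Evaluating at the origin gives

$$Bt+\nu S+\chi R\le\kappa^\star. \tag{S.11}$$

Homogeneity gives the two inequalities

$$\kappa+\omega\rho\le\tau\|(\kappa+y\Delta+\rho g)_+\|,\qquad 
\langle\tau g-B\phi-\nu|\phi|,U\rangle\le\omega\|U\|+\chi\|U/\lambda\|.$$

By the Hahn–Banach theorem, the first yields a pattern profile $\Lambda\ge0$ with

$$\|\Lambda\|\le\tau,\qquad\langle1,\Lambda\rangle=1,\qquad\langle y,\Lambda\rangle=0,\qquad\langle g,\Lambda\rangle=\omega.$$

By separation, the second places $\tau g-B\phi-\nu|\phi|$ in the closed convex set

$$\{F+Q-F':\ \|F\|\le\omega,\ \|\lambda Q\|\le\chi,\ F'\ge0\}.$$

Replacing $Q$ by $Q_+$, we obtain (S.8) with $\gamma=\nu|\phi|$, except that the inequality may be weak. We make it strict with a small $\delta>0$.

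- If $R$ or $S$ is finite, replace $(\Lambda,\tau,\gamma)$ by $(\Lambda+\delta^2\Lambda_0,\ \tau+\delta^2,\ \gamma+\delta)$. The left side of (S.8) grows by at most $\|(\delta^2g-\delta)_+\|=o(\delta^2)$, and the right side grows by $\delta^2\sqrt{\alpha/\alpha_0}$. In this case the budgets imply $\|u\|_1\le CN$.
- If $R=S=\infty$, then $\gamma=Q=0$ and $\alpha>\alpha_{\rm b}$. Choose $B_0$ with $\|(g-B_0\phi)_+\|<\sqrt{\alpha/\alpha_0}$, and add $\delta(\Lambda_0,1,B_0)$ to $(\Lambda,\tau,B)$. The triangle inequality makes (S.8) strict.

By property (ii) and Cauchy–Schwarz, $u\cdot\xi\le N(\chi R+o(1))$. Thus (S.10) shows that w.h.p. every solution within the budgets obeys

$$(1-C\delta)\,\kappa_{\rm out}/\ell\le Bt+\nu S+\chi R+C\delta.$$

Using (S.11) and letting $\delta\to0$ completes (b).

**All solutions are unbalanced above $\alpha_{\rm b}$.** For dense inputs and $\alpha>\alpha_{\rm b}$, use $(\Lambda,\tau,B)=(\Lambda_0,1,B_0)$, $\gamma=Q=0$ and $\ell=N^{-1/2}$. There are no starved afferents, and $z_\mu\ge c$. For a solution put $m_\mu=y^\mu(V^\mu-1)/\ell\ge0$. Keeping the term $\delta_1$ in (S.9) gives

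$$c\sum_\mu m_\mu+\delta_1\|u\|_1\le B_0N.$$

Hence $D\le C$. The pairs in section 2.3 now consist of patterns with equal labels, so $|u\cdot Y_j|=|m_\mu-m_{\mu'}|$ and $\Psi(u)\le\sum_\mu m_\mu$. Apply Lemma 2 to $u/|u|$. With probability at least $1-\varepsilon-o(1)$, all solutions satisfy $c_\varepsilon\sqrt N|u|\le CN$. Since $u_i=N\sigma_i|w_i|$, this proves (c). ∎

## 4. Imbalance and the logarithmic thresholds

**Proof of the Corollary.** Let $\bar x_i^\pm$ be the averages of afferent $i$ over the two classes. We claim that $\max_i|\bar x_i^\pm/\bar x_i-1|\to0$ in probability. For sparse inputs this follows from Chernoff's bound and $K/\log N\to\infty$. For dense inputs, the variables $N(\bar x_i^\pm-\bar x_i)^2$ are uniformly integrable, so each deviation of fixed size has probability $o(1/N)$.

A solution has $w\cdot\bar x^-\le1\le w\cdot\bar x^+$. Hence $\mathrm{IB}=1/D+o_P(1)$, uniformly over solutions. For each small $\delta>0$, w.h.p. the following inclusions hold among solutions:

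$$\{D\le1/(\mathrm{IB}_0+\delta)\}\subset\{\mathrm{IB}\ge\mathrm{IB}_0\}\subset\{D\le1/(\mathrm{IB}_0-\delta)\}.$$

Apply Theorem 2(b) with $\ell=K^{-1/2}$. The function $S\mapsto\kappa^\star(1,\infty,S)$ is finite and concave on the open set of finite $S$ where it is positive, so it is continuous there. Let $\delta\to0$. ∎

**Proof of Theorem 3.** A pattern has no active excitatory afferent with probability $\exp[-(1+o(1))K_{\rm exc}]$. Under the hypothesis of (a), this is at least $N^{-1+\varepsilon/2}$. The patterns are independent, so w.h.p. some plus pattern has $V^\mu\le0$ for all admissible weights. This proves (a).

In (b), the same argument gives a minus pattern with no active inhibitory afferent. It has $V^\mu\ge0$, so $\kappa_{\rm out}\le1$. The upper bound $\Gamma\kappa^\star(0,1,\infty)$ follows from section 3.3 with $\ell=1$, since that section makes no assumption on $K_{\rm inh}$.

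For the lower bound, use the construction of section 3.2. W.h.p. no plus pattern is starved. Every starved minus pattern has $V^\mu=0$, and hence margin $1$. All other patterns have margin at least $\kappa$, for any prescribed $\kappa<\Gamma\kappa^\star(0,1,\infty)$. ∎

**Optimality of Theorem 1.** Take one excitatory type with fair binary inputs. Then $\phi=1$, all solutions have $\mathrm{IB}=1$, and the empirical coefficients of variation tend uniformly to $1$. For small $\alpha$, define $T$ by $\Pr(g>T)=\alpha$, and let $U=\alpha^{-1}\mathbf 1\{g>T\}$. Then

$$\langle\phi,U\rangle=1,\qquad\langle g,U\rangle>T,\qquad\big\|(\kappa+\|U\|g)_+\big\|\le\sqrt\alpha\,\kappa+1.$$

Thus $\kappa^\star(1,\infty,\infty)\ge(T-1)/\sqrt\alpha$. By Theorem 2, there are solutions with $\kappa_{\rm out}\,\mathrm{IB}\ge(T-1-o_P(1))/\sqrt P$. Since $T\sim\sqrt{2\log(1/\alpha)}$ as $\alpha\to0$, this matches the second bound in (2) up to a constant factor. ∎
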